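# Routing Via Matchings Is Hard: A Proof With One Gadget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the *routing via matching* model of Alon, Chung and Graham, in which pebbles on a connected graph $G$ are moved to destinations given by a permutation $\pi$, one matching at a time. Banerjee and Richards proved that for every fixed $k\ge 3$ it is NP-complete to decide whether $k$ steps suffice. We give a shorter proof that uses a single gadget and treats all $k\ge3$ at once. 1) Attached to three copies of a graph, the gadget makes the second step of any $k$-step routing a 3-edge-coloring of that graph. The theorem then follows from the NP-completeness of edge coloring. 2) Attached to a path, the same gadget gives a reduction from 3-SAT. This recovers the result of Kawahara, Saitoh and Yoshinaka that the theorem holds on bipartite graphs of maximum degree at most 4.

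## 1 Routing A Permutation Via Matchings

The model is due to Alon, Chung and Graham [1]. Every vertex $v$ of a connected simple graph $G$ holds one pebble, whose destination is $\pi(v)$ for a given permutation $\pi$. A *step* selects a matching of $G$, possibly empty, and swaps the two pebbles on each of its edges. The *routing time* $rt(G,\pi)$ is the least number of steps that bring all pebbles to their destinations. Thus $rt(G,\pi)\le k$ iff some sequence of matchings $M_1,\dots,M_k$ does so. Our subject is the main theorem of Banerjee and Richards [2, Theorem 1], which says that deciding this is NP-complete for every fixed $k\ge3$. We do not discuss the separate part of [2] on sorting networks.

### 1.1 Background And Prior Results

Banerjee and Richards [2] showed that $rt(G,\pi)\le 2$ can be decided in polynomial time, so $k=3$ is the threshold. Their hardness proof is a reduction from 3-SAT, written out for $k=3$. It uses variable gadgets built from hexagons, clause gadgets, and chains that link the two. A revised version appears in [3]. When $k$ is part of the input, the problem is NP-hard even on trees [5].

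The simplest earlier proof we know is the independent one of Kawahara, Saitoh and Yoshinaka [4, Theorem 12]. They first prove that a special form of satisfiability, Sep-SAT, is NP-complete. They then settle $k=3$ with a hexagon for each variable and a second kind of gadget for each clause. For $k>3$ they add pendant paths to the hexagons, subdivide edges of the clause gadgets, and argue that the two kinds of pebbles still compete in the same step.

**Table 1.** Reductions For A Fixed Number Of Steps

| Proof | Starts from | Kinds of gadget with pebbles to route | The case $k>3$ |
|---|---|---|---|
| [2, 3] | 3-SAT | variable, clause, chain | not written out |
| [4] | Sep-SAT | variable, clause | each kind is modified |
| Section 1.2 | 3-edge-coloring | one | same argument |
| Section 1.3 | 3-SAT | the same one | same argument |

The parts of our gadget come from these papers. The three-step exchange along one of several parallel paths is the hexagon of [2] and [4]. Reading the solution from $M_2$, and using up extra steps on a pendant path of shifted pebbles, are both from [4].

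Our contribution is to let these gadgets share their middle vertices, after which no other gadget is needed. The second step must then pick disjoint edges, one from each of several lists, and edge coloring is already a problem of that form. Such a choice is known as a *rainbow matching*. Hardness of rainbow matching is due to Itai, Rodeh and Tanimoto [7], and on paths to Le and Pfender [8]. We use neither result.

Section 1.2 relies on one outside fact, Holyer's theorem [6]: *it is NP-complete to decide whether the edges of a simple cubic graph can be colored with three colors so that edges sharing a vertex get different colors.* Section 1.3 replaces it with the NP-completeness of 3-SAT [10].

### 1.2 Deciding $rt(G,\pi)\le k$ Is Hard For Every $k\ge3$

**Theorem 1** (Banerjee and Richards [2])**.** *For every fixed $k\ge3$, it is NP-complete to decide, given a connected graph $G$ and a permutation $\pi$ of its vertices, whether $rt(G,\pi)\le k$.*

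*Proof.* The matchings $M_1,\dots,M_k$ are a certificate, so the problem is in NP. For hardness we build $G$ by attaching gadgets to a connected *base graph* $F$. The permutation $\pi$ fixes every vertex of $F$.

**The Gadget:** Let $U$ and $W$ be disjoint nonempty sets of vertices of $F$. A *gadget on $(U,W)$* consists of a new vertex $a$ joined to all of $U$, and a new path $b_3b_4\dots b_k$ whose end $b_3$ is joined to all of $W$. For $k=3$ this path is a single vertex. On the new vertices $\pi$ is the cycle
$$a\mapsto b_k\mapsto b_{k-1}\mapsto\dots\mapsto b_3\mapsto a .$$
The edges of $F$ between $U$ and $W$ are the *options* of the gadget. Each gadget has its own new vertices, but the sets $U,W$ of different gadgets may overlap.

```
      +--- x1 --- y1 ---+
      |                 |
      a--- x2 --- y2 ---b3 --- b4 --- ... --- bk
      |                 |
      +--- x3 --- y3 ---+
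```

**Fig. 1.** A gadget with three options, on $U=\{x_1,x_2,x_3\}$ and $W=\{y_1,y_2,y_3\}$.

**Claim 1.** *If $M_1,\dots,M_k$ routes $\pi$, then $M_2$ contains an option of every gadget.*

Follow the pebble that starts on $a$. To reach $b_k$ it must pass through $b_3$ and make at least $k-3$ further moves, so it first arrives at $b_3$ within three steps. Its first move ends in $U$, and the move that first brings it to $b_3$ starts in $W$. Since $U$ and $W$ are disjoint, another move lies between these two. Hence in step 2 it crosses an edge from $U$ to $W$. This proves the claim.

**Claim 2.** *If we can choose one option for each gadget so that the choices are pairwise vertex-disjoint, then $rt(G,\pi)\le k$.*

Give a gadget with chosen option $uw$, where $u\in U$ and $w\in W$, the path $a\,u\,w\,b_3\dots b_k$. These paths are vertex-disjoint, so we can route on all of them in parallel. The first three steps act on the pebbles $p,q,r,s$ lying on $a,u,w,b_3$ as follows:
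$$pqrs\ \xrightarrow{\ au,\ wb_3\ }\ qpsr\ \xrightarrow{\ uw\ }\ qspr\ \xrightarrow{\ au,\ wb_3\ }\ sqrp .$$
Now $q,r,s$ are at their destinations and $p$ is on $b_3$. In step $t=4,\dots,k$ we use the edge $b_{t-1}b_t$. This carries $p$ to $b_k$ and moves the pebble of each such $b_t$ to $b_{t-1}$, as required. This proves the claim.

**Reduction:** Given a simple cubic graph $H$, let $F$ consist of three disjoint copies of $H$ and, for connectivity, one more vertex adjacent to all their vertices. Write $x_1,x_2,x_3$ for the copies of a vertex $x$. For each edge $xy$ of $H$ attach one gadget on $(\{x_1,x_2,x_3\},\{y_1,y_2,y_3\})$, as in Figure 1. Its options are exactly the three copies $x_iy_i$ of that edge. The resulting graph $G$ is connected, and $(G,\pi)$ is built in polynomial time.

Suppose $H$ is 3-edge-colorable. For each edge $xy$, choose the option $x_iy_i$ where $i$ is its color. These choices are pairwise disjoint, so $rt(G,\pi)\le k$ by Claim 2.

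Conversely, suppose $M_1,\dots,M_k$ routes $\pi$. By Claim 1 we can give each edge $xy$ of $H$ a color $i$ with $x_iy_i\in M_2$. Since $M_2$ is a matching, edges of the same color share no vertex, so $H$ is 3-edge-colorable. Holyer's theorem completes the proof. ∎

In these instances $a$ and $b_k$ are at distance $k$, so $rt(G,\pi)\ge k$. Deciding whether $rt(G,\pi)=k$ is therefore NP-hard as well.

### 1.3 Bipartite Graphs Of Degree Four Are Hard

Claims 1 and 2 hold for any base graph. Taking a path as the base gives a proof from 3-SAT that does not use Holyer's theorem, and it yields the following stronger statement.

**Theorem 2** (Kawahara, Saitoh and Yoshinaka [4])**.** *For every fixed $k\ge3$, deciding whether $rt(G,\pi)\le k$ is NP-complete on connected bipartite graphs of maximum degree at most 4.*

*Proof.* Take a CNF formula with one to three literals per clause. We first split occurrences in the standard way [9]. If a variable $X$ occurs $s\ge2$ times, replace its occurrences by new variables $X_1,\dots,X_s$, and force these to be equal by adding the clauses $\neg X_j\vee X_{j+1}$, with indices mod $s$. Now no clause mentions a variable twice, and each variable occurs either once, or three times with both signs present. After negating variables where necessary, each positive literal occurs at most twice and each negative literal at most once. The resulting formula $\phi$ is satisfiable iff the original one is.

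**Reduction:** Let $F$ be a path whose vertices are alternately black and white. For each variable $X$ it has a *block* of three consecutive edges labeled $X,\neg X,X$. Successive blocks are separated by two unlabeled edges. Give every occurrence of a literal in $\phi$ its own edge with that label.

For each clause attach a gadget on $(U,W)$, where $U$ and $W$ are the black and the white ends of the edges of that clause. These edges lie in different blocks, and no edge joins two blocks, so they are exactly the options of the gadget. The construction takes polynomial time.

Suppose $\phi$ is satisfied by some assignment. In each clause choose the edge of a true literal. The chosen edges are distinct, and two labeled edges that meet have opposite labels. So the choices are pairwise disjoint, and $rt(G,\pi)\le k$ by Claim 2.

Conversely, suppose $M_1,\dots,M_k$ routes $\pi$. Any two edges with opposite labels meet, so the matching $M_2$ does not contain both. Hence some assignment makes all labels on $M_2$ true, and by Claim 1 it satisfies every clause.

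Finally, $G$ is connected because $F$ is. It is bipartite: in each gadget color $a$ white and $b_3$ black, and alternate along $b_3\dots b_k$. A vertex of $F$ lies on at most two edges of $F$, and each of these gives it at most one neighbor in a gadget. Also $a$ has degree at most 3, $b_3$ has degree at most 4, and the other $b_t$ have degree at most 2. ∎
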